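# HAZARD FUNCTION SPLITTING AND THE OPTIMAL COST EXPONENT OF RARE-EVENT SIMULATION FOR BLACK-BOX CONVEX FUNCTIONS OF SYMMETRIC, HEAVY-TAILED WEIBULL AND LOGNORMAL INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many evaluations of an unknown convex function $h$ are needed to estimate a small probability $p=P(h(X)>y)$ to a given relative error. The $m$ inputs are i.i.d. and symmetric with variance $\sigma^2$. The hazard function $\Lambda$ of $|X_i|$ satisfies growth conditions that admit the lognormal and heavy-tailed Weibull distributions, but not the Pareto. Apart from a set-up cost that is doubly logarithmic in $1/p$, the worst-case cost as $m\to\infty$ is $e^{(1+o(1))\kappa}$, where
$$\sqrt{2\kappa}=\max_{x\ge0}\Big(\sqrt{2\Lambda(x)}-\frac{x}{\sigma\sqrt m}\Big).$$
The lower bound holds for all adaptive, randomized algorithms. The upper bound is attained by splitting on the hazard function transformation of the distance to the rare set. For Weibull inputs, every change of measure chosen without knowledge of $h$ has a worst-case relative variance with a strictly larger exponent.

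## 1 INTRODUCTION

This paper concerns the effort needed to estimate the probability that a simulation output exceeds a high threshold, when the output depends on many heavy-tailed inputs. We allow the output to be any convex function of the inputs, known only through its evaluations. Examples are the loss on a book of short options, the completion time of a project network, and the optimal cost of a linear program with a random right-hand side.

Most provably efficient methods for heavy tails were designed for sums. These include hazard rate twisting (Juneja and Shahabuddin 2002, Ben Rached et al. 2014), conditioning on the index of the largest summand (Asmussen and Kroese 2006, Juneja 2007), and methods for long random walks (Murthy, Juneja and Blanchet 2014). Huang and Shahabuddin (2003) proposed a route to general outputs. They transform the output by its hazard function, bound the result by a sum of functions of single inputs, and twist that sum exponentially. The bound has to be found afresh for each model. Juneja, Karandikar and Shahabuddin (2007) treat maxima of sums.

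The closest work on general outputs is that of Deo and Murthy (2021). They give a sampler that needs no analysis of the model and is asymptotically logarithmically efficient for asymptotically homogeneous outputs. Their outputs need not be convex, and their inputs may be dependent. Their guarantee is for a fixed model as the threshold tends to infinity. It leaves open how the cost grows with the number of inputs, and what growth is unavoidable.

We answer both questions for convex outputs of i.i.d. symmetric inputs with Weibull-type or lognormal-type heavy tails (Assumption 2.1). The logarithm of the optimal cost is asymptotic to the quantity $\kappa$ in the abstract. For Weibull inputs with shape $1/2$ it equals $\frac9{16}(3m)^{1/3}$, and for lognormal inputs it is of order $\ln^2m$. After a short set-up, our cost bound does not depend on the rarity of the event.

The formula has the following interpretation. One input of size $x$ is about as likely as a normal deviation of $\sqrt{2\Lambda(x)}$ standard deviations. An event caused by a collective deviation of that size, in an unknown direction, can therefore be hidden behind an event caused by one large input. The simulator can add up to $x$ to one input without triggering the second event, and this moves it $x/(\sigma\sqrt m)$ standard deviations towards the first. It must cover the remaining distance by chance.

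Our main task is to show that no convex output is harder than this example. For Weibull inputs, a change of measure fixed in advance cannot show this: at shape $1/2$ its worst-case relative variance has an exponent at least four times the optimal one. We instead apply the hazard function transformation to the $\ell_1$ distance from the rare set, which convexity makes computable. The transformed distance drives a splitting scheme for the small inputs, and hazard rate twisting handles the large ones. The sharp variance bound comes from a weighted hypercontractive inequality.

Splitting is a classical method (see, e.g., Glasserman et al. 1999, Dean and Dupuis 2009), and so is the use of artificial dynamics to apply it to static problems (Au and Beck 2001, Cérou et al. 2012). Our contributions are the importance function, its analysis, and the matching lower bound. The results concern exponents. The neglected factors include powers of $m$ that may dominate at moderate sizes, and we report no experiments.

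## 2 A GENERAL PROBLEM AND ITS COST

Let $X=(X_1,\dots,X_m)$ have i.i.d. symmetric components with $P(|X_i|>x)=e^{-\Lambda(x)}$. The function $\Lambda$ is known and does not depend on $m$.

**Assumption 2.1** *$\Lambda$ is continuous and strictly increasing on $[0,\infty)$, and $\Lambda(0)=0$. For some $\beta\in(0,1)$ and $x_0>0$, the ratio $\Lambda(x)/x^\beta$ is nonincreasing on $[x_0,\infty)$, and $\Lambda(x)^{1-\beta}/\ln x\to\infty$ as $x\to\infty$.*

All moments of $X_i$ are then finite. Put $\sigma^2=EX_1^2$ and $v=m\sigma^2$, and define $\kappa=\kappa_m$ by
$$\sqrt{2\kappa}=\max_{x\ge0}\Big(\sqrt{2\Lambda(x)}-x/\sqrt v\Big).\tag{1}$$

For the Weibull distribution, $\Lambda(x)=x^\alpha$ with $0<\alpha<1$, the assumption holds with $\beta=\alpha$. The maximum in (1) is at $x^{2-\alpha}=\alpha^2v/2$, and
$$\kappa=\Big(1-\frac\alpha2\Big)^2\Big(\frac{\alpha^2v}{2}\Big)^{\alpha/(2-\alpha)},\qquad v=\Gamma(1+2/\alpha)\,m.\tag{2}$$
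If $\ln|X_i|$ is normal with variance $s^2$, the assumption holds with any $\beta<1/2$, and $\kappa\sim(\ln m)^2/(8s^2)$. Rescaling the inputs does not change $\kappa$.

Let $h:\mathbb R^m\to\mathbb R$ be convex and let $p=P(h(X)>y)$. An algorithm may evaluate $h$ at any points, chosen randomly and in the light of earlier answers. Its cost is the number of evaluations.

**Theorem 2.2** *Suppose Assumption 2.1 holds, and let $\eta>0$. There are constants $m_0$ and $C$, depending only on $\Lambda$ and $\eta$, with the following property. Let $m\ge m_0$, let $h$ be convex, let $p>0$, and let $0<\delta<1$. With probability at least $0.9$, the algorithm of Section 4.5 returns $\hat p$ with $|\hat p-p|\le\delta p$ after at most*
$$Cm\ln\big(m+\ln(1/p)\big)+\delta^{-2}e^{(1+\eta)\kappa}$$
*evaluations. From each evaluation it uses only whether $h(x)>y$.*

The other work is $O(m)$ operations per evaluation, if real arithmetic, random variate generation and computation of $\Lambda^{-1}$ have unit cost. Models with $m<m_0$ are covered by adding dummy inputs.

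In the lower bound, an evaluation may return anything determined by $h$ on arbitrarily small neighborhoods of the point, such as its value and all its subgradients.

**Theorem 2.3** *Suppose Assumption 2.1 holds, and let $0<\eta<1$. For all sufficiently large $m$ and every algorithm, there is a convex $h$ with $p=P(h(X)>1)\ge e^{-28\kappa}$ for which the following holds. The probability that the algorithm returns an estimate in $[p/2,2p]$ within $e^{(1-\eta)\kappa}$ evaluations is less than $2/3$.*

The third result concerns importance sampling with a measure that may depend on the threshold and on the distribution of the output, but not otherwise on $h$.

**Theorem 2.4** *Let $\Lambda(x)=x^\alpha$ with $0<\alpha<1$, and put*
$$c_\alpha=\frac1{1-\alpha}\Big(\frac{4(1-\alpha)}{\alpha^2}\Big)^{\alpha/(2-\alpha)}>1.$$
*There are thresholds $t=t_m$ with the following property. For every probability measure $\tilde P$ on $\mathbb R^m$ with $P\ll\tilde P$ and $l=dP/d\tilde P$, some $\varepsilon\in\{-1,1\}^m$ satisfies*
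$$\tilde E\big(I(\varepsilon^TX>t)\,l^2(X)\big)\ge P(\varepsilon^TX>t)^2\,e^{(c_\alpha-o(1))\kappa},$$
*where the $o(1)$ does not depend on $\tilde P$. In particular, $c_{1/2}=4$.*

## 3 PRELIMINARIES

From now on $m$ is large. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $m\to\infty$. They are uniform in $h$ and $y$, and in the parameters $q$ and $\rho$ introduced below.

### 3.1 Properties of the Hazard Function

Assumption 2.1 and the inequality $(1+z)^\beta\le1+\beta z$ give
$$\Lambda(s+x)\le\Lambda(s)+\beta x\Lambda(s)/s,\qquad s\ge x_0,\ x\ge0.\tag{3}$$
Since $\Lambda(x)/x$ is nonincreasing beyond $x_0$, the last term is at most $\beta\Lambda(x)$ when $x_0\le x\le s$. Replacing arguments smaller than $x_0$ by $x_0$, we obtain, with $c_0=\Lambda(2x_0)$,
$$\Lambda(s+x)\le\Lambda(s)+\Lambda(x)+c_0,\qquad s,x\ge0.\tag{4}$$

Put $b=\sqrt{2\kappa v}$. Taking $x=b$ in (1) shows that $\Lambda(b)\le4\kappa$. Hence
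$$\Lambda(x)\le4\kappa(1+x/b),\qquad x\ge0.\tag{5}$$

Define a truncation level $\tau$ by $\Lambda(\tau)=2(1-\beta)^{-1}\ln m$. Then $\tau\to\infty$, and
$$\ln m=o(\kappa^{1-\beta}),\qquad \tau=m^{o(1)},\qquad \kappa\tau^4=o(m).\tag{6}$$
The first relation follows by taking $x=\sqrt v$ in (1). The second follows from $\ln\tau=o(\Lambda(\tau))$. For the third, note that $\Lambda(x)=O(1+x^\beta)$ gives $\kappa=O(m^{\beta/(2-\beta)})$.

### 3.2 Small Inputs and Large Inputs

Let $\mu$ be the law of $X_1$ given $|X_1|\le\tau$, and let $U=(U_1,\dots,U_m)$ have law $\mu^m$. Then $EU_i=0$, $EU_i^2\le\sigma^2$ and $EU_i^2\to\sigma^2$.

Let $W_1,\dots,W_m$ be independent copies of $|X_1|$, independent of $U$. For $u\in[-\tau,\tau]^m$, let $x(u,W)$ have $i$th coordinate $u_i$ if $W_i\le\tau$, and $\mathrm{sgn}(u_i)W_i$ otherwise, where $\mathrm{sgn}(0)=1$. By symmetry we may take $X=x(U,W)$. The event that all $W_i\le\tau$ has probability at least $1/2$, and on it $X=U$. In general,
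$$\|x(u,W)-u\|_1\le J:=\sum_iW_iI(W_i>\tau).\tag{7}$$

The variables $H_i=\Lambda(W_i)$ are exponential with rate 1. If $W_j$ is the largest of the $W_i$, then adding the other terms of $J$ one at a time and using (3) gives
$$\Lambda(J)\le H_j+V_j,\qquad V_j:=\beta\sum_{i\ne j}H_iI(H_i>\Lambda(\tau)).\tag{8}$$
This is a decomposable upper bound of the kind used by Huang and Shahabuddin (2003). We have
$$M:=Ee^{V_j}\le\Big(1+\frac1{(1-\beta)m^2}\Big)^{m-1}\le2.$$
Conditioning on $V_j$ and summing over $j$ therefore gives
$$P(J\ge s)\le2m\,e^{-\Lambda(s)},\qquad s\ge0.\tag{9}$$

### 3.3 Light-Tailed Estimates

Let $S$ be a sum of independent centered variables, each bounded in absolute value by $\tau$, with total variance $w$. Bernstein's inequality states that
$$P(S>t)\le\exp\Big(-\frac{t^2}{2w+2\tau t/3}\Big),\qquad t\ge0.\tag{10}$$
Together with Kolmogorov's converse inequality (Ledoux and Talagrand 1991, Lemma 8.1), it gives
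$$P(S>t)=e^{-(1+o(1))t^2/(2w)}\quad\text{if } t^2/w\to\infty\text{ and }t\tau/w\to0.\tag{11}$$
By (6), these conditions hold when $w$ is of order $m$ and $t^2/w$ is of order $\kappa$.

We also use two cases of Hoeffding's inequality. For fixed $\gamma>0$ and $R=(1+\gamma)\sqrt v$,
$$P(\|U\|_2>R)\le e^{-8\gamma^2\sigma^4m/\tau^4}.\tag{12}$$
By (6), this is eventually smaller than $e^{-C\kappa}$ for every fixed $C$. If $\varepsilon$ is uniform on $\{-1,1\}^m$ and $\|u\|_2\le R$, for any $R>0$, then
$$P(\varepsilon^Tu\ge t)\le e^{-t^2/(2R^2)},\qquad t\ge0.\tag{13}$$

## 4 THE HAZARD FUNCTION SPLITTING APPROACH

### 4.1 Transforming the Distance to the Rare Set

Let $A=\{x:h(x)>y\}$. This set is nonempty, and its complement is closed and convex. Define the distance and the *level* of a point $u$ by
$$\phi(u)=\inf_{x\in A}\|x-u\|_1,\qquad \ell(u)=\lfloor\Lambda(\phi(u))\rfloor.$$
The upper bound uses convexity only through the next lemma, in which $e_j$ is the $j$th unit vector.

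**Lemma 4.1** *For $s>0$, we have $\phi(u)\ge s$ if and only if $h\le y$ at all $2m$ points $u\pm se_j$. Moreover,*
$$Ee^{-\Lambda(\phi(U))}\le m^{O(1)}p.$$

*Proof.* The first statement holds because the $\ell_1$ ball is the convex hull of its vertices and the complement of $A$ is closed and convex.

For every $u$ there are an index $j$ and a sign such that $u\pm se_j\in A$ for all $s>\phi(u)$. For $u\notin A$, this follows from the first statement on letting $s$ decrease to $\phi(u)$, since a ray from $u$ that enters $A$ stays there. For $u\in A$, the complement of $A$ cannot meet both rays from $u$ parallel to $e_1$.

Now let $u\in[-\tau,\tau]^m$, and let $u^{(j)}$ be $u$ with $u_j$ replaced by $X_j$. The ray just found gives
$$\tfrac12e^{-\Lambda(\phi(u)+\tau)}\le\sum_jP\big(u^{(j)}\in A,\ |X_j|>\tau\big).$$
The integral of the right side with respect to $\mu^m$ is
$$\frac{P(X\in A,\text{ exactly one }|X_j|\text{ exceeds }\tau)}{P(|X_1|\le\tau)^{m-1}}\le2p.$$
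By (4), $Ee^{-\Lambda(\phi(U))}\le4e^{c_0+\Lambda(\tau)}p$. ■

### 4.2 Twisting the Large Inputs

Let $G(u)=P(x(u,W)\in A)$, so that $p=EG(U)$. We estimate $G(u)$ by combining delayed hazard rate twisting (Juneja and Shahabuddin 2002) with conditioning on the largest input (Asmussen and Kroese 2006, Juneja 2007).

Choose $j$ uniformly from $\{1,\dots,m\}$. Draw the $H_i$, $i\ne j$, independently from the density proportional to $\exp(-z+\beta zI(z>\Lambda(\tau)))$ on $z>0$. Let $H_j$ be $(\ell(u)-V_j)^+$ plus an independent exponential variable with rate 1. Put $W_i=\Lambda^{-1}(H_i)$ for all $i$, and define the *score*
$$\xi(u)=mM\,e^{-V_j-(\ell(u)-V_j)^+}\,I\big(H_j=\max_iH_i\big)\,I\big(x(u,W)\in A\big).$$

**Lemma 4.2** *For $u\in[-\tau,\tau]^m$, we have $E\xi(u)=G(u)$ and $0\le\xi(u)\le2me^{-\ell(u)}$.*

*Proof.* Suppose $x(u,W)\in A$ and $H_j$ is the largest. Then (7) and (8) give $\ell(u)\le\Lambda(J)\le H_j+V_j$. So the restriction placed on $H_j$ discards no part of this event. Given $j$, the likelihood ratio is $Me^{-V_j-(\ell(u)-V_j)^+}$. Averaging over $j$ proves unbiasedness. The bound follows from $M\le2$. ■

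By the two lemmas, $p$ and $Ee^{-\ell(U)}$ agree up to a factor $m^{O(1)}$. By (4), $|\ell(u)-\ell(0)|\le\Lambda(m\tau)+c_0+1=o(m)$ on the cube. Hence
$$|\ln(1/p)-\ell(0)|\le m,\qquad|\ell(u)-\ell(0)|\le m\quad\text{for }u\in[-\tau,\tau]^m.\tag{14}$$
Doubling and bisection, with the test in Lemma 4.1, find $\ell(0)$ in $O(m\ln(m+\ln(1/p)))$ evaluations. After that, the level of any point of the cube takes $O(m\ln m)$ evaluations.

### 4.3 Splitting the Small Inputs

Let $T_\rho$ be the Markov operator that, independently for each coordinate, keeps it with probability $\rho$ and otherwise redraws it from $\mu$. It is self-adjoint in $L^2(\mu^m)$, and $T_\rho T_{\rho'}=T_{\rho\rho'}$. Put $\Pi=T_{1-1/m}$ and $n=\lceil m\ln m\rceil$. Given a guess $q>0$ for $p$, the importance function is
$$\hat g(u)=\max\big(1,\ e^{-\ell(u)}/q\big).$$

One *replication* consists of the following steps.

1. Generation 0 is a single particle of weight 1, with position drawn from $\mu^m$.
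2. For $k=0,\dots,n$, each particle of generation $k$, with position $u$ and weight $w$, has a Poisson number of children with mean $w\hat g(u)$. Each child has weight $1/\hat g(u)$.
3. If $k<n$, each child independently takes a position drawn from $\Pi(u,\cdot)$ and joins generation $k+1$. If $k=n$, each child draws an independent score $\xi(u)$.
4. Return $Z$, the sum of weight times score over the children of generation $n$.

**Theorem 4.3** *Suppose Assumption 2.1 holds and $h$ is convex. Then $EZ=p$ for every $q>0$. If $q\ge p$ and $\ell(0)$ is known, a replication takes $m^{O(1)}$ evaluations on average, and*
$$\mathrm{Var}\,Z\le q^2e^{(1+o(1))\kappa}.$$

### 4.4 Bounding the Variance

The proof of Theorem 4.3 rests on two lemmas. The first is a weighted hypercontractive inequality. The use of exponential weights follows Davies (1987), and the passage from one coordinate to many is the argument of Bonami (1970) and Beckner (1975). A restriction to functions of small oscillation is needed, because $T_\rho$ is not hypercontractive when $\mu$ has no atoms. In this section, norms and expectations of functions are taken under $\mu^m$.

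**Lemma 4.4** *For each $\eta\in(0,1/4)$ there is $D\in(0,1]$, depending only on $\eta$, with the following property. Let $f$ and $\omega$ be measurable functions that change by at most $D$ when one coordinate changes. Suppose that the variance of $\omega$ in any one coordinate, with the others fixed, is at most $\varsigma^2$. Let $0<\rho\le1$ and $1/r=\max(1/2,\ 1-\rho/2-\eta)$. Then*
$$\|e^\omega\,T_\rho e^f\|_2\le\exp\Big(m\varsigma^2\Big(\frac{1-\rho}\rho+6\eta\Big)\Big)\,\|e^{\omega+f}\|_r.$$

*Proof.* First let $m=1$, and put $\zeta=\omega+f$. Adding constants to $f$ and $\omega$ multiplies both sides by the same factor. So we may assume $E\omega=E\zeta=0$, and then $|\omega|\le D$ and $|\zeta|\le2D$. The function on the left is
$$\Psi=\rho e^\zeta+(1-\rho)\,e^\omega\,Ee^{\zeta-\omega}.$$

If $1-\rho\le2\eta$, then $r=2$. For small $D$ we have $Ee^{\pm2\omega}\le1+3\varsigma^2$. The Cauchy–Schwarz inequality then gives
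$$\|\Psi\|_2\le\big(\rho+(1-\rho)\|e^\omega\|_2\|e^{-\omega}\|_2\big)\|e^\zeta\|_2\le(1+6\eta\varsigma^2)\|e^\zeta\|_2,$$
as required.

Otherwise $2/(2-\rho)+\eta\le r<2$. Put $\Delta=E\zeta^2+E\omega^2$, so that $\Delta\le5D^2$. Each of the variables $Y=2\zeta,\ \zeta\pm\omega,\ 2\omega,\ r\zeta$ satisfies $Ee^Y=1+\frac12EY^2+O(D\Delta)$. In this proof the constants in $O(\cdot)$ are absolute. Expanding the square gives
$$E\Psi^2=1+(1+\rho^2)E\zeta^2+(1-\rho)(3-\rho)E\omega^2-2(1-\rho)^2E\zeta\omega+O(D\Delta).$$
Now insert
$$-2E\zeta\omega\le\frac\rho{2-\rho}E\zeta^2+\frac{2-\rho}\rho E\omega^2.$$
The coefficients simplify, and we obtain
$$\ln E\Psi^2\le\frac2{2-\rho}E\zeta^2+\frac{2(1-\rho)}\rho E\omega^2+O(D\Delta).$$
On the other side, $\ln\|e^\zeta\|_r^2=rE\zeta^2+O(D\Delta)$. Choose $D$ so small that the two errors total at most $\eta\Delta$. The case $m=1$ follows.

For the induction step, let $c$ be the constant for one coordinate, and write $u=(u',u_m)$. Let $e^{f'}$ be the result of applying $T_\rho$ to $e^f$ in the variables $u'$ only. Then $f'$ changes by at most $D$ when $u_m$ changes, and
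$$\begin{aligned}\|e^\omega T_\rho e^f\|_2&\le c\,\big\|\,\|e^{\omega+f'}\|_{L^r(u_m)}\big\|_{L^2(u')}\\&\le c\,\big\|\,\|e^{\omega+f'}\|_{L^2(u')}\big\|_{L^r(u_m)}\le c^m\|e^{\omega+f}\|_r.\end{aligned}$$
The first step is the case of one coordinate with $u'$ fixed. The second is Minkowski's integral inequality, valid since $r\le2$. The third is the induction hypothesis with $u_m$ fixed. ■

For the analysis we replace $\hat g$ by a smoother function. Let $s_0=\kappa\tau$. By (6), $\Lambda(s_0)\le\kappa^\beta\Lambda(\tau)=o(\kappa)$. Define
$$\chi(s)=\big(\ln(1/q)-\Lambda(\max(s,s_0))\big)^+,\qquad g(u)=e^{\chi(\phi(u))}.$$
By (3), $\chi$ is Lipschitz with constant at most $\Lambda(s_0)/s_0=o(1/\tau)$. By (4),
$$|\chi(s)-\chi(s')|\le\Lambda(|s-s'|)+c_0.\tag{15}$$
If $q\ge p$, the definitions and Lemma 4.1 give
$$1\le g\le\hat g\le e^{1+\Lambda(s_0)}g=e^{o(\kappa)}g,\qquad E\hat g\le m^{O(1)}.\tag{16}$$

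**Lemma 4.5** *If $q\ge p$, then uniformly in $0<\rho\le1$,*
$$E\big((T_\rho g)^2/g\big)\le e^{(1+o(1))\kappa}.$$

*Proof.* We use throughout that $\phi$ is 1-Lipschitz in each coordinate, and that a 1-Lipschitz function of $U_i$ has variance at most $\sigma^2$.

*Step 1: removing the very large values of $g$.* The increments of the Doob martingale of $\phi(U)$ are bounded by $2\tau$ and have conditional variance at most $\sigma^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$Ee^{\lambda(\phi-E\phi)}\le e^{\lambda^2v},\qquad|\lambda|\le1/(2\tau).$$
Let $Y=4\kappa|\phi-E\phi|/b$. By (6) we may take $\lambda=\pm12\kappa/b$. This gives $Ee^{3Y}\le2e^{72\kappa}$, and hence $EY=O(\kappa)$.

By (5) and (15), $|\chi(\phi)-\chi(E\phi)|\le c_0+4\kappa+Y$. Taking expectations and using $E\chi(\phi)\le\ln Eg=o(\kappa)$ shows that $\chi(E\phi)=O(\kappa)$. Consequently $Eg^3\le e^{C_1\kappa}$ for an absolute constant $C_1$. The function $g_1=g\,I(g>e^{C_1\kappa})$ therefore satisfies
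$$E\big((T_\rho g_1)^2/g\big)\le Eg_1^2\le1.\tag{17}$$

*Step 2: dividing the rest into layers.* Fix $\eta\in(0,1/4)$, take $D$ from Lemma 4.4, and put $\theta=D/(4\tau)$. For large $m$, $\chi$ is $\theta$-Lipschitz.

The values of $\phi$ on $\{g\le e^{C_1\kappa}\}$ lie in an interval of length $2m\tau$. Choose at most $2m\tau\theta+1\le m$ of these values, $s_1,s_2,\dots$, so that each such value is within $1/\theta$ of a chosen one. Then
$$g\le g_1+e^3\sum_jF_j,\qquad F_j=\exp\big(\chi(s_j)-2\theta|\phi-s_j|\big).\tag{18}$$

*Step 3: applying Lemma 4.4 to one layer.* Fix $j$, and put
$$a=\sqrt{2\chi(s_j)},\qquad d(u)=\frac{|\phi(u)-s_j|}{\sqrt v},\qquad\omega=\frac{\rho a d}2.$$
We have $a^2\le2C_1\kappa$, so $\rho a/(2\sqrt v)\le\theta$ by (6). Thus Lemma 4.4 applies with $e^f=F_j$ and $m\varsigma^2=\rho^2a^2/4$. Also,
$$e^\omega F_j\le e^{\chi(s_j)-\theta|\phi-s_j|}\le\min\big(g,\ e^{a^2/2}\big).$$
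Since $1-1/r\le\rho/2+\eta$ and $Eg\ge1$, it follows that
$$\|e^\omega F_j\|_r^2\le\big(e^{(r-1)a^2/2}Eg\big)^{2/r}\le e^{\rho a^2/2+\eta a^2}(Eg)^2.$$
Lemma 4.4 now yields
$$E\big(e^{\rho ad}(T_\rho F_j)^2\big)\le\exp\big(\rho a^2-\tfrac12\rho^2a^2+4\eta a^2\big)(Eg)^2.\tag{19}$$

*Step 4: comparing the weight in (19) with $1/g$.* This is the step that produces the constant $\kappa$. For all $a,d\ge0$,
$$\tfrac12\big((a-d)^+\big)^2\le\kappa+\big(\tfrac12a^2-\Lambda(d\sqrt v)\big)^+.\tag{20}$$
For $a\le\sqrt{2\Lambda(d\sqrt v)}$ this follows from (1). For larger $a$, the right side has derivative $a$ with respect to $a$, and the left side has derivative at most $a$.

By (15) and $g\ge1$, the last term of (20) at $d=d(u)$ is at most $\ln g(u)+c_0$. The left side of (20) is at least $\rho a(a-d)-\frac12\rho^2a^2$. Hence
$$1/g\le\exp\big(\kappa+c_0+\rho ad-\rho a^2+\tfrac12\rho^2a^2\big).$$
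Combining this with (19) gives
$$E\big((T_\rho F_j)^2/g\big)\le e^{\kappa+c_0+8C_1\eta\kappa}(Eg)^2.$$

Finally, apply $T_\rho$ to (18) and use the Cauchy–Schwarz inequality on its at most $m+1$ terms. With (16), (17) and $\ln m=o(\kappa)$, we get
$$E\big((T_\rho g)^2/g\big)\le e^{(1+8C_1\eta+o(1))\kappa}.$$
Since $\eta$ is arbitrary, the lemma follows. ■

*Proof.* (of Theorem 4.3) The operator $\Pi$ preserves $\mu^m$. So by induction on $k$, for every bounded $F$,
$$E\sum_{(u,w)\text{ in generation }k}wF(u)=EF(U).\tag{21}$$
Taking $F=G$ and $k=n$ gives $EZ=p$. Taking $F=\hat g$ shows that each generation has $E\hat g$ children on average. The cost bound follows from (16).

Let $G_k=\Pi^{n-k}G$, and let $Z_k$ be the sum of $wG_k(u)$ over generation $k$. Then $Z_0,\dots,Z_n,Z$ is a martingale. Given generation $k-1$, the children of a particle $(u,w)$ contribute a compound Poisson variable to $Z_k$, with variance $w\,\Pi(G_k^2)(u)/\hat g(u)$. These contributions are conditionally independent. The last step is of the same form, with $E\xi(u)^2$ in place of $\Pi(G_k^2)(u)$. By (21),
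$$\mathrm{Var}\,Z\le EG_0^2+\sum_{k=1}^nE\frac{\Pi(G_k^2)}{\hat g}+E\frac{\xi(U)^2}{\hat g(U)}.\tag{22}$$

Lemma 4.2 gives $\xi\le2mq\hat g$. Hence the last term of (22) is at most $2mqp\le2mq^2$. It also follows that $G\le qe^{o(\kappa)}g$.

Changing one coordinate changes $\ln g$ by at most 1. Counting the coordinates redrawn by $\Pi$ gives
$$\Pi(1/g)\le\big(1+(e-1)/m\big)^m/g\le e^2/g.$$
The operator $\Pi^n$ keeps each coordinate with probability at most $1/m$. Counting the kept coordinates, and comparing with a vector in which all are redrawn, gives $\Pi^ng\le e^2Eg$ in the same way. So the first term of (22) is at most $q^2e^{o(\kappa)}$.

For the middle terms, self-adjointness and Lemma 4.5 give
$$E\frac{\Pi(G_k^2)}{\hat g}\le E\big(G_k^2\,\Pi(1/g)\big)\le q^2e^{o(\kappa)}E\frac{(\Pi^{n-k}g)^2}{g}\le q^2e^{(1+o(1))\kappa}.$$
There are $n=e^{o(\kappa)}$ such terms. ■

### 4.5 The Complete Algorithm

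It remains to find a guess $q$ close to $p$. Put $N=e^{(1+\eta/2)\kappa}$, with $\eta$ as in Theorem 2.2.

Preprocessing:

- Compute $\ell(0)$ and set $q=e^{m-\ell(0)}$.
- Average $\lceil m^2N\rceil$ independent replications with the guess $q$. If the average is less than $3q/8$, halve $q$ and repeat this step. Otherwise keep $q$.

Estimation:

- Return the average $\hat p$ of $\lceil200N/\delta^2\rceil$ fresh replications with the final $q$.

*Proof.* (of Theorem 2.2) By (14), the first guess satisfies $p\le q\le e^{2m}p$. Hence at most $3m+1$ rounds have $q\ge p$. In each of these rounds, $\mathrm{Var}\,Z\le q^2N$ by Theorem 4.3. So the average is within $q/8$ of $p$, except with probability at most $64/m^2$.

Outside an event of probability $o(1)$, it follows that $q$ is halved only when $p\le q/2$ and is kept only when $p\ge q/4$. Preprocessing then ends with $p\le q\le4p$. For such a $q$, Chebyshev's inequality gives $P(|\hat p-p|>\delta p)\le0.08$.

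The cost of computing $\ell(0)$ was bounded after (14). The replications run with $q\ge p$ have expected total cost at most $m^{O(1)}N/\delta^2$. By Markov's inequality and (6), this cost exceeds $\delta^{-2}e^{(1+\eta)\kappa}$ with probability $o(1)$. ■

## 5 LOWER BOUNDS

### 5.1 Arbitrary Algorithms

We cut a convex body by a random half-space that evaluations are unlikely to detect. This device is familiar from the oracle complexity of convex bodies (see, e.g., Brieden et al. 2001). Here the body is chosen so that the cut greatly increases the probability of its complement.

*Proof.* (of Theorem 2.3) Let $x_*$ attain the maximum in (1). Then $\Lambda(x_*)\ge\kappa$. By (5),
$$x_*^2\le2v\Lambda(x_*)\le4b^2(1+x_*/b).$$
Hence $x_*\le5b$ and $\Lambda(x_*)\le24\kappa$. Put
$$\gamma=\eta/13,\qquad R=(1+\gamma)\sqrt v,\qquad t=(1-\gamma)\sqrt{2v\Lambda(x_*)}.$$
Let $K=\{u+z:\|u\|_2\le R,\ \|z\|_1\le x_*\}$, and let $\|\cdot\|_K$ be the norm with unit ball $K$. For $\varepsilon\in\{-1,1\}^m$, define the convex functions
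$$h_0(x)=\max\big(\tfrac12,\|x\|_K\big),\qquad h_\varepsilon(x)=\max\big(h_0(x),\ \varepsilon^Tx/t\big).$$
Let $p_0$ and $p_\varepsilon$ be the probabilities that they exceed 1.

By (7), (9) and (12),
$$p_0\le P(\|U\|_2>R)+P(J>x_*)\le3m\,e^{-\Lambda(x_*)}.$$
Also $p_\varepsilon\ge p_0\ge P(|X_1|>R+x_*)\ge e^{-28\kappa}$, by (5) and $R\le b$. By symmetry and (11),
$$p_\varepsilon\ge\tfrac12P\Big(\sum_iU_i>t\Big)\ge e^{-(1+o(1))(1-\gamma)^2\Lambda(x_*)}.$$
Thus $p_\varepsilon/p_0\ge e^{\gamma\kappa}>4$, and no estimate is within a factor 2 of both.

Now let $\varepsilon$ be uniform and fix a point $x$. Since $x/h_0(x)\in K$, inequality (13) gives
$$P\big(\varepsilon^Tx/t\ge h_0(x)\big)\le e^{-(t-x_*)^2/(2R^2)}\le e^{-(1-12\gamma)\kappa}.$$
Here we used
$$(t-x_*)/\sqrt v=\sqrt{2\kappa}-\gamma\sqrt{2\Lambda(x_*)}\ge(1-5\gamma)\sqrt{2\kappa}.$$
If $\varepsilon^Tx/t<h_0(x)$, then $h_\varepsilon=h_0$ on a neighborhood of $x$.

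Run the algorithm on $h_0$ and on $h_\varepsilon$ with the same random numbers, for at most $e^{(1-13\gamma)\kappa}$ evaluations. The points chosen in the run on $h_0$ are independent of $\varepsilon$. By a union bound, the two runs coincide except with probability at most $e^{-\gamma\kappa}$. When they coincide, at most one succeeds. The two success probabilities therefore sum to at most $1+e^{-\gamma\kappa}$. So the success probability is less than $2/3$ for $h_0$ or for some $h_\varepsilon$. ■

### 5.2 Changes of Measure Fixed in Advance

The threshold used below is the one at which a Weibull sum passes from normal deviations to deviations involving one large summand (Nagaev 1969). We prove the estimate that we need.

*Proof.* (of Theorem 2.4) Let $t=\min_{s>0}(v\Lambda(s)/s+s/2)$. The minimum is at $s^{2-\alpha}=2(1-\alpha)v$. By (2),
$$\frac{t^2}{2v}=\frac{(1-\alpha/2)^2}{1-\alpha}\big(2(1-\alpha)v\big)^{\alpha/(2-\alpha)}=c_\alpha\kappa.$$
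The probability $p=P(\varepsilon^TX>t)$ does not depend on $\varepsilon$.

We first bound $p$ from above. Let $S=\sum_iU_i$, and let $S'=\min(S^+,t)$. The definition of $t$ gives $\Lambda(s)\ge(ts-s^2/2)/v$ for all $s\ge0$. So by (7) and (9),
$$p\le2m\,Ee^{-\Lambda(t-S')}\le2m\,e^{-t^2/(2v)}\,Ee^{S'^2/(2v)}.$$
By (6) and (10), $P(S>x)\le e^{-x^2/(2v)+o(\kappa)}$ uniformly for $0\le x\le t$. Integration by parts gives $Ee^{S'^2/(2v)}=e^{o(\kappa)}$. Hence $p\le e^{-(c_\alpha-o(1))\kappa}$.

Next let $\pi(x)$ be the fraction of sign vectors with $\varepsilon^Tx>t$. The second moment in the theorem, averaged over $\varepsilon$, is
$$\tilde E(\pi l^2)\ge\big(\tilde E(\sqrt\pi\,l)\big)^2=\big(E\sqrt{\pi(X)}\big)^2.$$
Fix $\gamma>0$, and let $R=(1+\gamma)\sqrt v$. By (13), $\pi(x)\le e^{-t^2/(2R^2)}$ when $\|x\|_2\le R$. Using symmetry, and then (11) and (12), we find
$$\begin{aligned}E\sqrt{\pi(X)}&\ge e^{t^2/(4R^2)}\,P\Big(\sum_iX_i>t,\ \|X\|_2\le R\Big)\\&\ge\tfrac12e^{t^2/(4R^2)}\big(P(S>t)-P(\|U\|_2>R)\big)\\&\ge e^{t^2/(4R^2)-(c_\alpha+o(1))\kappa}.\end{aligned}$$
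So for some $\varepsilon$, the second moment divided by $p^2$ is at least $\exp\big(c_\alpha\kappa/(1+\gamma)^2-o(\kappa)\big)$. Since $\gamma$ is arbitrary, the theorem follows. ■

## 6 APPLICATIONS TO VALUE-AT-RISK

### 6.1 Full Revaluation of Short Option Books

The basic step in computing value-at-risk is to estimate $P(L>y)$ for the portfolio loss $L$. Suppose the changes in the risk factors are $\Delta S=CX$, where $C$ is any matrix and $X$ is as in Section 2. Suppose the portfolio holds arbitrary linear positions, together with short positions in instruments whose values are convex in the risk factors. Then $L$ is convex in $X$.

Theorem 2.2 therefore applies to the actual loss, with no quadratic approximation and no assumption of delta hedging. This model differs from the multivariate Laplace model of Huang and Shahabuddin (2003). Their factors have exponential tails and share a mixing variable, and our theorems do not cover that case.

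### 6.2 Non-Negative Inputs and Delta-Hedged Losses

The general problem of Huang and Shahabuddin (2003) has non-negative inputs. For nondecreasing convex outputs of such inputs we obtain the order of the exponent, though not its constant.

**Theorem 6.1** *Let the inputs be i.i.d. and non-negative, with a hazard function satisfying Assumption 2.1. Define $\kappa$ by (1), with $v$ equal to $m$ times their second moment. For the class of nondecreasing convex $h$, the bound of Theorem 2.2 holds. Theorem 2.3 holds for this class with $e^{(1-\eta)\kappa}$ replaced by $e^{c\kappa}$, where $c>0$ depends only on $\Lambda$.*

*Proof.* Write the inputs as $|X_1|,\dots,|X_m|$. The function $x\mapsto h(|x_1|,\dots,|x_m|)$ is convex, which proves the upper bound.

For the lower bound, let $\nu=E|U_1|$ and $w=m\,\mathrm{Var}|U_1|$, which is of order $v$. Put $t=c_1b$ for a small constant $c_1\in(0,1)$. Section 5.1 shows that $\Lambda(5b)\ge\kappa$, so $\Lambda(t/20)\ge c_1\kappa/100$. Since $t^2/w$ is of order $c_1^2\kappa$, we can fix $c_1$ so that $\Lambda(t/20)\ge t^2/w$.

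Let $K$ consist of all vectors that are coordinatewise at most some $u+z$ with
$$\|u\|_2\le2\sqrt w,\qquad\sum_iu_i\le1.1\,t,\qquad\|z\|_1\le t/20.$$
Its gauge $k(x)=\inf\{s>0:x\in sK\}$ is finite, convex and nondecreasing. For a sign vector $\varepsilon$, let $a_i=(1+\varepsilon_i)/2$. With $\bar x_i=x_i-\nu$, define
$$h_0(x)=\max\big(\tfrac12,k(\bar x)\big),\qquad h_\varepsilon(x)=\max\big(h_0(x),\ a^T\bar x/(0.7\,t)\big).$$

Take $u_i=|U_i|-\nu$ and $z_i=|X_i|-|U_i|\ge0$. Hoeffding's inequality as in (12), together with (9) and (11), gives
$$p_0\le e^{-(0.605-o(1))t^2/w}.$$
Also $p_\varepsilon\ge p_0\ge P(|X_1|>b)\ge e^{-4\kappa}$. All but a fraction $o(1)$ of the sign vectors satisfy $|\sum_ia_i-m/2|\le m^{2/3}$. For these, (11) gives
$$p_\varepsilon\ge P(a^Tu>0.7\,t)\ge e^{-(0.49+o(1))t^2/w}>4p_0.$$

Finally, fix a point $x$. Since $\bar x/h_0(x)\in K$, there is a fixed $u$ with $\|u\|_2\le2\sqrt w$ such that
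$$a^T\bar x/h_0(x)\le0.6\,t+\tfrac12\varepsilon^Tu\quad\text{for all }\varepsilon.$$
By (13), an evaluation at $x$ distinguishes $h_\varepsilon$ from $h_0$ with probability at most $e^{-t^2/(200w)}$. As $t^2/w$ is of order $\kappa$, the last paragraph of the proof of Theorem 2.3 completes the argument. ■

As an example, consider a delta-hedged short option position on one Laplace factor $\sqrt B\,Z$, where $B$ is exponential with rate 1 and $Z$ is an independent standard normal. Its quadratic loss is a positive multiple of $BZ^2$, and $P(BZ^2>x)=e^{-\sqrt{2x}}$. This is a Weibull tail with shape $1/2$.

Suppose there are $m$ independent losses of this kind, from different periods or independent factors. The tail probability of any nondecreasing convex function of them, such as the worst cumulative loss over dates and desks, can then be estimated to fixed relative error with
$$\exp\Big(\big(\tfrac9{16}+o(1)\big)(3m)^{1/3}\Big)$$
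evaluations after the set-up. For this class of functions, the order $m^{1/3}$ cannot be improved.
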